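# Rough data and the existence of optimal controls for nonlinear Roesser models of classical and Caputo type

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a Lagrange problem for a nonlinear Roesser system with partial Caputo derivatives of orders $\alpha,\beta\in(0,1]$ and a compact control set. Filippov's convexity condition does not guarantee an optimal solution of such a problem. We prove that it does when the coefficient of a linear term in the cost, for example a tracked signal, is sufficiently rough and the other data have a Hölder regularity matching the orders. If the coefficient is a fractional Brownian sheet with Hurst indices at most $\alpha$ and $\beta$, there is almost surely a unique optimal trajectory. These bounds are sharp. For regular systems, whose Hamiltonian has a unique Lipschitz maximizer, rough boundary data also force existence, provided the orders are close enough to $1$. For $\alpha=\beta=1$ we characterize the boundary data for which every regular problem is solvable. Scalar data have this property exactly when they are approximately differentiable almost nowhere.

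**Key words:** Roesser model, Caputo derivative, existence of optimal solutions, cyclic monotonicity, fractional Brownian motion

## 1. Introduction

This paper concerns the problem

$$\text{minimize}\quad J(u)=\int_P\big(f^0(x,y,z,u)+q^1(x,y)z^1+q^2(x,y)z^2\big)\,dx\,dy \tag{1}$$

subject to

$${}^C\mathcal D^\alpha_{x+}z^1=f^1(x,y,z,u),\qquad {}^C\mathcal D^\beta_{y+}z^2=f^2(x,y,z,u),\qquad u(x,y)\in M \tag{2}$$

a.e. on $P=[0,a]\times[0,b]$, and

$$z^1(0,y)=\delta(y),\qquad z^2(x,0)=\gamma(x). \tag{3}$$

Here $\alpha,\beta\in(0,1]$, $z=(z^1,z^2)\in\mathbb R^{n_1}\times\mathbb R^{n_2}=\mathbb R^n$, the set $M\subset\mathbb R^m$ is nonempty and compact, and $\delta$, $\gamma$, $q=(q^1,q^2)$ are bounded. The linear term is displayed separately because its regularity will matter. A tracking term $|z-\bar z|^2$ contributes $q=-2\bar z$.

System (2) is a continuous and fractional version of the model of Roesser [18]. Maximum principles for it were derived by Kamocki [13] and by Yusubov and Mahmudov [20]. They single out candidates and leave open whether an optimal control exists. Existence is known for linear Roesser models [11] and under several structural assumptions on the system and the controls [10]. For fractional ordinary equations [12] and Goursat–Darboux equations [16] it has been obtained from convexity conditions of Filippov's type [4]. That approach needs compactness of trajectories, which (2) lacks. The function $z^1$ is regular only along the *rows* $y=\mathrm{const}$, and $z^2$ only along the *columns* $x=\mathrm{const}$. A minimizing sequence can therefore oscillate from row to row.

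Our aim is to decide when this can happen. It turns out that smooth data permit such oscillations and rough data exclude them. Roughness of a given order is defined in Section 2. We prove the following.

* For all orders, under the Hölder assumption $(A_{\alpha,\beta})$ and with correspondingly Hölder boundary data, a rough $q$ makes the trajectories of every minimizing sequence relatively compact. Filippov's condition then gives existence (Theorem 1).
* For $q=0$ and a regular system, rough boundary data give existence if $\alpha,\beta$ are close to $1$ (Theorem 2). How close must depend on the system (Example 2).
* For $\alpha=\beta=1$ and $q=0$, roughness of the boundary data is necessary and sufficient for all regular problems to be solvable (Theorem 3).
* In the settings of Theorems 1 and 2, fractional Brownian data with Hurst indices at most $\alpha$ and $\beta$ give existence and a unique optimal trajectory almost surely (Theorem 4). Neither bound can be raised (Example 1).

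The closest earlier results are the generic existence theorems of Baranger and Temam [1], Ekeland and Lebourg [5] and Stegall [19]. They provide a residual set of good parameters, for instance in $L^2$, which depends on the problem and has no explicit description. Our condition is a local property of the datum alone, so one datum works for all systems at once.

The main observation is that permuting nearby rows changes the problem very little. Nearly optimal processes consequently satisfy a cyclic monotonicity inequality. We exploit it by the argument used for optimal transport maps [8, 17], and Theorem 3 is an analogue of Gigli's converse to the Brenier–McCann theorem [9]. Theorem 2 also uses the increment method, as in [13], and the classical idea that the initial value of the adjoint variable determines an extremal [3]. The criterion in Proposition 1 resembles the "true roughness" of [7].

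Section 2 fixes the notation and defines roughness. The theorems are proved in Section 3, and Section 4 shows their limits. The Appendix contains a Gronwall lemma and the proof that generic and fractional Brownian functions are rough.

## 2. Preliminaries

We work with bounded Borel representatives of all functions. Products of vectors are scalar products, and $\|\cdot\|_r$ is the $L^r$ norm. Put $K_\alpha(t)=t^{\alpha-1}/\Gamma(\alpha)$ for $t>0$ and $K_\alpha(t)=0$ for $t\le0$. The partial Riemann–Liouville integrals are

$$I_x^\alpha w(x,y)=\int_0^aK_\alpha(x-s)w(s,y)\,ds,\qquad I_{x-}^\alpha w(x,y)=\int_0^aK_\alpha(s-x)w(s,y)\,ds,$$

and likewise $I_y^\beta$, $I_{y-}^\beta$. For functions of one variable we write $I^\alpha$, $I^\alpha_-$. Since $K_\alpha$ is nonincreasing on $(0,\infty)$,

$$\int_{\mathbb R}|K_\alpha(t)-K_\alpha(t-h)|\,dt\le \frac{2|h|^\alpha}{\Gamma(\alpha+1)}. \tag{4}$$

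A control is a measurable map $u:P\to M$. As in [13], its trajectory is the bounded solution of the integral form of (2)–(3),

$$z^1=\delta+I_x^\alpha f^1(\cdot,z,u),\qquad z^2=\gamma+I_y^\beta f^2(\cdot,z,u). \tag{5}$$

The infimum of $J$ is denoted by $V$.

Let $E$ be a separable real Hilbert space. For $W:[0,b]\times E\to\mathbb R$ concave in the second variable, $\partial W(y,e)$ denotes the superdifferential in that variable.

**Definition 1.** A bounded Borel function $\theta:[0,b]\to E$ is *$\beta$-rough* if the following holds. Whenever $W$ is concave in the second variable and, for some $C$,

$$|W(y,e)-W(y',e')|\le C\big(|y-y'|^\beta+|e-e'|\big), \tag{6}$$

the set $\partial W(y,\theta(y))$ is a singleton for a.e. $y$.

We call $q$ *rough* if $y\mapsto q^1(\cdot,y)\in L^2(0,a;\mathbb R^{n_1})$ is $\beta$-rough and $x\mapsto q^2(x,\cdot)\in L^2(0,b;\mathbb R^{n_2})$ is $\alpha$-rough.

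If $\theta$ is $\beta$-rough, so is $\eta+\varepsilon\theta$ for every $\beta$-Hölder $\eta$ and every $\varepsilon\neq0$. To see this, apply the definition to $W(y,\eta(y)+\varepsilon e)$.

**Proposition 1.** *(a) Suppose that for a.e. $y$, every unit vector $\ell\in E$ and every $N>0$, the set of $t$ with*

$$|\langle \ell,\theta(t)-\theta(y)\rangle|>\tfrac12|\theta(t)-\theta(y)|+N|t-y|^\beta \tag{7}$$

*has positive upper density at $y$. Then $\theta$ is $\beta$-rough.*

*(b) A real function is $\beta$-rough if and only if it agrees with no $\beta$-Hölder function on a set of positive measure. For $\beta=1$ this means that it is approximately differentiable only on a null set.*

**Proof.** Suppose that $\theta$ is not $\beta$-rough, and let $W$ witness this. The set of $(y,p_+,p_-)$ with $p_\pm\in\partial W(y,\theta(y))$ and $p_+\ne p_-$ is Borel. The Jankov–von Neumann selection theorem [14, Theorem 18.1] and Lusin's theorem give a compact set $A$ of positive measure and continuous selections $p_+\neq p_-$ on $A$.

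Take $y,t\in A$, add the supergradient inequalities at these two points, and use (6). This gives

$$\langle p_\pm(t)-p_\mp(y),\theta(t)-\theta(y)\rangle\le 2C|t-y|^\beta. \tag{8}$$

Let $y$ be a density point of $A$, and write $p_+(y)-p_-(y)=\rho\ell$ with $|\ell|=1$, $\rho>0$. For $t\in A$ near $y$ we have $|p_\pm(t)-p_\pm(y)|\le\rho/2$. By (8), inequality (7) with $N=2C/\rho$ fails for all these $t$. This proves (a).

Let $E=\mathbb R$. On some subset of $A$ of positive measure, $p_+(t)-p_-(y)$ has constant sign and is bounded away from zero. By (8), $\theta$ is $\beta$-Hölder on that subset, and the restriction extends to a $\beta$-Hölder function on $[0,b]$. Conversely, if $\theta$ agrees with a $\beta$-Hölder function $\eta$ on a set of positive measure, take $W(y,e)=-|e-\eta(y)|$. The last assertion follows from [6, Theorem 3.1.8] and Rademacher's theorem. ∎

## 3. Existence of optimal solutions

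Put $f=(f^1,f^2)$ and $H(x,y,z,u,\lambda)=\lambda f(x,y,z,u)-f^0(x,y,z,u)$. We use the following assumptions.

$(A_{\alpha,\beta})$ The functions $f^0,f^1,f^2$ are continuous on $P\times\mathbb R^n\times M$, and $f$ is Lipschitz in $z$, uniformly in the other variables. For each $r$ there is $L_r$ such that, for $|z|,|z'|\le r$ and $i=0,1,2$,
$$|f^i(x,y,z,u)-f^i(x',y',z',u)|\le L_r\big(|x-x'|^\alpha+|y-y'|^\beta+|z-z'|\big).$$

$(B)$ The derivatives $f^i_z$, $i=0,1,2$, exist and are continuous. The function $H(x,y,z,\cdot,\lambda)$ has a unique maximizer $U(x,y,z,\lambda)$ on $M$. On bounded sets, $f^i$ and $f^i_z$ are Lipschitz in $(z,u)$ and $U$ is Lipschitz in $(z,\lambda)$, uniformly in $(x,y)$.

$(C)$ The sets $Q(x,y,z)=\{(r,f(x,y,z,v)):v\in M,\ r\ge f^0(x,y,z,v)\}$ are convex.

We call the system *regular* if $(A_{1,1})$ and $(B)$ hold. Note that $(A_{1,1})$ implies $(A_{\alpha,\beta})$ for all orders. Both $(B)$ and Filippov's condition $(C)$ hold if the $f^i$ are $C^2$, $M$ is convex, $f$ is affine in $u$, and $f^0$ is strongly convex in $u$. No convexity in $z$ is assumed anywhere.

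Assume $(A_{\alpha,\beta})$. Below, $C$ denotes constants that are independent of the control and depend on $\delta,\gamma,q$ only through their bounds, unless a Hölder norm is used. By Lemma 4 (Appendix), each control has a unique trajectory $z$, and $|z|\le C$. By (4),

$$|z^1(x,y)-z^1(x',y)|\le C|x-x'|^\alpha,\qquad |z^2(x,y)-z^2(x,y')|\le C|y-y'|^\beta. \tag{9}$$

The same lemma shows that if a bounded function $\tilde z$ satisfies (5) up to an additive error $\rho$, then

$$\|\tilde z-z\|_r\le C\|\rho\|_r,\qquad 1\le r\le\infty. \tag{10}$$

A *rearrangement* is a measure-preserving Borel bijection $\tau$ of a subset of full measure of $[0,b]$. We put

$$w^\tau(x,y)=w(x,\tau(y)),\qquad D(\tau)=\int_0^b|\tau(y)-y|^\beta dy.$$

We write $J(u;\tilde\delta,\tilde q^1)$ for the cost when $\delta,q^1$ are replaced by $\tilde\delta,\tilde q^1$.

**Lemma 1.** *Under $(A_{\alpha,\beta})$, every control $u$ and every rearrangement $\tau$ satisfy*
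$$V\le J\big(u;\delta^\tau,(q^1)^\tau\big)+CD(\tau).$$

**Proof.** Let $z$ be the trajectory of $u$ with boundary data $\delta^\tau,\gamma$, and let $F^i=f^i(\cdot,z,u)$. Put $\sigma=\tau^{-1}$, so that $D(\sigma)=D(\tau)$. We permute the rows of $u$ and $z^1$ but leave $z^2$ in place:

$$\tilde u=u^\sigma,\qquad \tilde z=\big((z^1)^\sigma,z^2\big),\qquad \tilde F^i=f^i(\cdot,\tilde z,\tilde u).$$

By $(A_{\alpha,\beta})$ and (9), $|\tilde F^i-(F^i)^\sigma|\le C|\sigma(y)-y|^\beta$. Hence

$$\|\tilde F^i-(F^i)^\sigma\|_1\le CD(\tau),\qquad i=0,1,2. \tag{11}$$

We have $\tilde z^1=\delta+I_x^\alpha(F^1)^\sigma$ and $\tilde z^2=\gamma+I_y^\beta F^2$. Because $\sigma$ preserves measure,

$$I_y^\beta\big(F^2-(F^2)^\sigma\big)(x,y)=\int_0^b\big(K_\beta(y-\sigma(t))-K_\beta(y-t)\big)F^2(x,\sigma(t))\,dt .$$

By (4), the $L^1$ norm of this function is at most $CD(\tau)$. So $\tilde z$ satisfies (5), for the control $\tilde u$ and the original boundary data, up to an error of $L^1$ norm at most $CD(\tau)$. Now (10) and (11) yield

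$$V\le J(\tilde u)\le\int_P\big((F^0)^\sigma+q^1(z^1)^\sigma+q^2z^2\big)+CD(\tau).$$

After a change of variable, the integral equals $J(u;\delta^\tau,(q^1)^\tau)$. ∎

The next lemma converts inequalities of this kind into compactness.

**Lemma 2.** *Let $\theta:[0,b]\to E$ be $\beta$-rough, let $Y\subset E$ be compact, and let $p_k:[0,b]\to Y$ be measurable. Suppose that there are $C\geq0$ and $\varepsilon_k\to0$ such that*

$$\int_0^b\langle p_k,\theta\circ\tau-\theta\rangle\,dy+CD(\tau)\ge-\varepsilon_k \tag{12}$$

*for all $k$ and all rearrangements $\tau$. Then $(p_k)$ is relatively compact in $L^2(0,b;E)$.*

**Proof.** Let $\Pi_k$ be the image of Lebesgue measure under $y\mapsto(y,\theta(y),p_k(y))$. These measures are tight, so every subsequence has a further subsequence converging narrowly. Its limit has the form

$$\Pi=\int_0^b\mathrm{Dirac}_{(y,\theta(y))}\otimes\nu_y\,dy,$$

with probability measures $\nu_y$ on $Y$.

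Take points $\omega_j=(y_j,e_j,\pi_j)\in\operatorname{supp}\Pi$, $j=0,\dots,l$, and put $\omega_{l+1}=\omega_0$. We claim that

$$\sum_{j=0}^l\big(\langle\pi_j,e_{j+1}-e_j\rangle+C|y_{j+1}-y_j|^\beta\big)\ge0. \tag{13}$$

Fix $\eta>0$. The open $\eta$-ball about each $\omega_j$ has positive $\Pi$-measure. Hence there is $c>0$ such that, for all large $k$, we can choose disjoint Borel sets $A_0,\dots,A_l$ of measure $c$ with $(y,\theta(y),p_k(y))$ within $\eta$ of $\omega_j$ for $y\in A_j$. By the isomorphism theorem for measures [14, Theorem 17.41], some rearrangement maps each $A_j$ onto the next one, cyclically, and fixes the remaining points. Insert it in (12) and divide by $c$. Letting $k\to\infty$ and then $\eta\to0$ gives (13).

We now follow Rockafellar [17]. Fix $\omega_0\in\operatorname{supp}\Pi$. Let $W(y,e)$ be the infimum of the sum in (13) over all $l\geq0$ and $\omega_1,\dots,\omega_l\in\operatorname{supp}\Pi$, where now $(y_{l+1},e_{l+1})=(y,e)$. Each sum is affine in $e$ and satisfies (6) with a common constant. By (13), $W(y_0,e_0)\ge0$. Thus $W$ is finite, is concave in $e$, and satisfies (6).

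If $(y,e,\pi)\in\operatorname{supp}\Pi$, appending this point to a chain gives

$$W(y,e')\le W(y,e)+\langle\pi,e'-e\rangle\quad\text{for all } e'.$$

So $\nu_y$ is concentrated on $\partial W(y,\theta(y))$ for a.e. $y$. By roughness, $\nu_y$ is the Dirac mass at a point $p(y)$. It follows that $\|p_k-g\|_2\to\|p-g\|_2$ for every continuous $g:[0,b]\to E$. Such functions approximate $p$ in $L^2$, so $p_k\to p$. ∎

Both lemmas have counterparts for columns, with $\alpha$ in place of $\beta$. We can now prove the first main result.

**Theorem 1.** *Let $\alpha,\beta\in(0,1]$ and assume $(A_{\alpha,\beta})$. Let $\delta$ be $\beta$-Hölder, $\gamma$ be $\alpha$-Hölder, and $q$ be rough. Then the trajectories of every minimizing sequence are relatively compact in $L^2(P)$. If $(C)$ also holds, each of their limit points is an optimal trajectory. In particular, (1)–(3) then has an optimal solution.*

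**Proof.** Let $J(u_k)=V+\varepsilon_k$ with $\varepsilon_k\to0$, and let $z_k$ be the trajectories. Since $\|\delta^\tau-\delta\|_1\le CD(\tau)$, Lemma 1 and (10) give

$$V\le J\big(u_k;\delta,(q^1)^\tau\big)+CD(\tau)=V+\varepsilon_k+\int_Pz_k^1\big((q^1)^\tau-q^1\big)+CD(\tau).$$

This is (12) with $\theta(y)=q^1(\cdot,y)$ and $p_k(y)=z_k^1(\cdot,y)$. By (9), all $p_k(y)$ lie in one compact subset of $L^2(0,a;\mathbb R^{n_1})$. Lemma 2 shows that $(z_k^1)$ is relatively compact. The same argument for columns applies to $(z_k^2)$.

Assume $(C)$, and let $z_k\to z$ along a subsequence. We may suppose that $(f^0,f)(\cdot,z,u_k)$ converges weakly in $L^2$ to some $(\varphi^0,\varphi)$. Then $(f^0,f)(\cdot,z_k,u_k)$ has the same weak limit. The sets $Q(x,y,z(x,y))$ are closed and convex, so by Mazur's lemma they contain $(\varphi^0,\varphi)(x,y)$ a.e. Filippov's selection lemma [4] gives a control $u_*$ with $f(\cdot,z,u_*)=\varphi$ and $f^0(\cdot,z,u_*)\le\varphi^0$. Passing to the limit in (5) and (1), we find that $z$ is the trajectory of $u_*$ and that $J(u_*)\le V$. ∎

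We turn to roughness carried by the boundary data alone.

**Theorem 2.** *Let the system be regular, $q=0$ and $R>0$. There is $\alpha_0<1$, depending only on $f^0,f,M,P,R$, with the following property. If $\alpha,\beta\in[\alpha_0,1]$, $\|\delta\|_\infty,\|\gamma\|_\infty\le R$, $\delta$ is $\beta$-rough and $\gamma$ is $\alpha$-rough, then every minimizing sequence has a subsequence converging in $L^2(P)$ to an optimal control.*

**Proof.** We take $\alpha,\beta\in[\frac12,1]$. By Lemma 4, all constants are uniform in these orders and in boundary data bounded by $R$.

*Step 1: the increment formula.* For a control $u$ with trajectory $z$, let $\lambda$ solve the adjoint system

$$\lambda^1=I_{x-}^\alpha\psi^1,\qquad\lambda^2=I_{y-}^\beta\psi^2,\qquad\psi=H_z(\cdot,z,u,\lambda).$$

It has a unique bounded solution, and $|\lambda|,|\psi|\le C$. Put

$$p^1(y)=-\int_0^a\psi^1(x,y)\,dx,\qquad p^2(x)=-\int_0^b\psi^2(x,y)\,dy.$$

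Replace $u,\delta,\gamma$ by $\tilde u,\tilde\delta,\tilde\gamma$, and denote increments by $\Delta$. By Fubini's theorem and (5),

$$\int_P\lambda\,\Delta f=\int_P\psi\big(\Delta z-(\Delta\delta,\Delta\gamma)\big).$$

Write $f^0=\lambda f-H$ with $\lambda$ fixed, and expand $H$ in $z$. We obtain

$$\Delta J=\int_0^bp^1\Delta\delta+\int_0^ap^2\Delta\gamma-\int_P\big(H(\cdot,z,\tilde u,\lambda)-H(\cdot,z,u,\lambda)\big)+\mathcal R, \tag{14}$$

where $|\mathcal R|\le C\int_P|\Delta z|(|\Delta z|+|\Delta u|)$.

*Step 2: the maximum condition holds asymptotically.* Let $J(u_k)=V+\varepsilon_k$ with $\varepsilon_k\to0$. Put

$$U_k=U(\cdot,z_k,\lambda_k),\qquad G_k=H(\cdot,z_k,U_k,\lambda_k)-H(\cdot,z_k,u_k,\lambda_k)\ge0.$$

Divide $P$ into $j^2$ congruent rectangles similar to $P$. On one of them, $P'$, replace $u_k$ by $U_k$. Then $z_k$ satisfies the new system up to an error bounded by $C(I_x^\alpha+I_y^\beta)1_{P'}$. By (10),

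$$\|\Delta z\|_\infty\le Cj^{-1/2},\qquad\|\Delta z\|_1\le Cj^{-2}.$$

Since $\Delta J\ge-\varepsilon_k$, formula (14) gives $\int_{P'}G_k\le\varepsilon_k+Cj^{-5/2}$. Summing over the rectangles, we get

$$\|G_k\|_1\le j^2\varepsilon_k+Cj^{-1/2}\quad\text{for every } j.$$

Hence $\|G_k\|_1\to0$. By compactness and uniqueness of the maximizer, $U$ is continuous, and for each $\eta>0$ there is $c>0$ such that $G_k\ge c$ wherever $|u_k-U_k|\ge\eta$. Therefore

$$\|u_k-U_k\|_1\to0. \tag{15}$$

*Step 3: compactness of $p_k$.* Apply (14) with $\tilde u=u_k$, $\tilde\delta=\delta^\tau$, $\tilde\gamma=\gamma$. Together with Lemma 1 and (10), it gives

$$0\le\varepsilon_k+\int_0^bp_k^1(\delta^\tau-\delta)+C_1\|\delta^\tau-\delta\|_2^2+CD(\tau).$$

Since $\tau$ preserves measure, $\|\delta^\tau-\delta\|_2^2=-2\int_0^b\delta(\delta^\tau-\delta)$. So the uniformly bounded functions $p_k^1-2C_1\delta$ satisfy (12) with $\theta=\delta$. By Lemma 2, $(p_k^1)$ is relatively compact in $L^2$. The same holds for $(p_k^2)$.

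*Step 4: $p$ determines the control.* Let $u,\tilde u$ be two controls, with the same boundary data. Now let $\Delta$ also refer to their respective adjoint variables. Put

$$g=|\Delta z|+|\Delta\lambda|,\qquad e=|u-U(\cdot,z,\lambda)|+|\tilde u-U(\cdot,\tilde z,\tilde\lambda)|.$$

By $(B)$, $|\Delta u|+|\Delta f|+|\Delta\psi|\le C(g+e)$. We rewrite the state and adjoint equations as perturbations of a forward system of order one:

$$\Delta z^1=I_x^1\Delta f^1+(I_x^\alpha-I_x^1)\Delta f^1,$$

$$\Delta\lambda^1=-\Delta p^1-I_x^1\Delta\psi^1+(I_{x-}^\alpha-I_{x-}^1)\Delta\psi^1,$$

and similarly for $\Delta z^2,\Delta\lambda^2$. The operators in parentheses have norm on $L^1(P)$ at most

$$\eta=\|K_\alpha-1\|_{L^1(0,a)}+\|K_\beta-1\|_{L^1(0,b)}.$$

Thus $g\le h+C(I_x^1+I_y^1)g$, where $\|h\|_1\le C(\|\Delta p\|_1+\|e\|_1+\eta\|g\|_1)$. Lemma 4 gives

$$\|g\|_1\le C_2\big(\|\Delta p\|_1+\|e\|_1+\eta\|g\|_1\big).$$

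As $\eta\to0$ when $\alpha,\beta\to1$, we can choose $\alpha_0\in[\frac12,1)$ so that $C_2\eta\le\frac12$ for $\alpha,\beta\ge\alpha_0$. Then

$$\|u-\tilde u\|_1\le C\big(\|\Delta p\|_1+\|e\|_1\big). \tag{16}$$

By Step 3, (15) and (16), a subsequence of $(u_k)$ converges in $L^1$, hence in $L^2$, to a control. By (10), $J$ is continuous for this convergence, so the limit is optimal. ∎

For the classical model the condition on the boundary data is also necessary.

**Theorem 3.** *Let $\alpha=\beta=1$ and $q=0$, and let $\delta,\gamma$ be bounded and measurable. The following are equivalent:*

*(i) problem (1)–(3) has an optimal solution for every regular system;*

*(ii) $\delta$ and $\gamma$ are $1$-rough.*

*If $n_1=n_2=1$, then (ii) says that $\delta$ and $\gamma$ are approximately differentiable only on null sets. When (ii) fails, the unsolvable problem can be chosen to satisfy $(C)$.*

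**Proof.** Theorem 2 gives (ii)⇒(i), and the scalar statement is Proposition 1(b). By symmetry, it remains to construct an unsolvable problem when $\delta$ is not $1$-rough.

Take $W$ witnessing this, with constant $C_0$ in (6). Take measurable $p_\pm(y)\in\partial W(y,\delta(y))$ that differ on a set of positive measure. Then $|p_\pm|\le C_0$. Put $w_\pm=\delta-p_\pm$ and, as in Lasry–Lions regularization [15],

$$g(y,w)=\max_{\zeta\in\mathbb R^{n_1}}\big(W(y,\zeta)-\tfrac12|w-\zeta|^2\big).$$

The function $g$ is Lipschitz. Since $-g(y,\cdot)$ is the Moreau envelope of a convex function, $g_w$ exists and is $1$-Lipschitz in $w$. It is jointly continuous because the maximizer is unique. Moreover,

$$\tfrac12|w-\delta(y)|^2+g(y,w)\ge W(y,\delta(y)),\quad\text{with equality at }w=w_\pm(y). \tag{17}$$

Choose smooth functions of $x$ as follows:

* $B$ is supported in $[0,a/2]$, and $\int B^2=1$;
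* $\chi,\phi_0,\dots,\phi_{n_1}$ are supported in $[a/2,a]$, $\int\chi=1$, and the $\phi_j$ are orthonormal in $L^2(0,a)$.

Let $M\subset\mathbb R^{n_1}$ be the closed ball of radius $C_0\max|B|$ about $0$, and let $f^1=B(x)u$. For $x\ge a/2$,

$$z^1(x,y)=w(y):=\delta(y)+\int_0^aB(s)u(s,y)\,ds.$$

Let $F=(F_0,\dots,F_{n_1})$ be smooth and compactly supported, with $F(w)=(|w|^2,w)$ on a ball containing all possible values of $z^1$. Fix a unit vector $\mathbf e\in\mathbb R^{n_2}$ and put

$$c_j=\int_0^a\phi_j\,\mathbf e\gamma\,dx,\qquad T(y)=\frac12\int_0^y\big(F(w_+)+F(w_-)\big)dt,$$

$$f^2=\mathbf e\sum_j\phi_j(x)F_j(z^1),$$

$$f^0=\tfrac12|u|^2+\chi(x)g(y,z^1)+\Big(\mathbf ez^2-\sum_j\phi_j(x)\big(c_j+T_j(y)\big)\Big)^2.$$

This system is regular and satisfies $(C)$; here $U$ is the projection of $B(x)\lambda^1$ onto $M$. By orthonormality, with $c_*=b\,\|\mathbf e\gamma-\sum_jc_j\phi_j\|_2^2$,

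$$J(u)=c_*+\int_0^b\Big(\frac12\int_0^a|u|^2dx+g(y,w(y))\Big)dy+\int_0^b\Big|\int_0^yF(w)\,dt-T(y)\Big|^2dy.$$

Since $\int_0^a|u|^2dx\ge|w-\delta|^2$, inequality (17) gives

$$J(u)\ge V_0:=c_*+\int_0^bW(y,\delta(y))\,dy.$$

Take $u=-B(x)p_\pm(y)$, with the index alternating on consecutive $y$-intervals of length $1/k$. Equality holds in both inequalities just used, and the last integral in $J$ tends to $0$ as $k\to\infty$. Thus $V=V_0$.

An optimal control would therefore satisfy $F(w)=\frac12(F(w_+)+F(w_-))$ a.e. This means that $w=\frac12(w_++w_-)$ and $|w|^2=\frac12(|w_+|^2+|w_-|^2)$. It forces $w_+=w_-$ a.e., a contradiction. ∎

By Proposition 2(b) in the Appendix, the rough $q$ form a residual subset of $C(P;\mathbb R^n)$, and the rough boundary data are residual among continuous ones. These sets do not depend on the system. For random data we also obtain uniqueness.

**Theorem 4.** *Let $\varepsilon>0$, and let $\kappa_1,\kappa_2\in(0,1)$ satisfy $\kappa_1\le\alpha$ and $\kappa_2\le\beta$.*

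*(a) Assume $(A_{\alpha,\beta})$ and $(C)$, with $\delta$ $\beta$-Hölder and $\gamma$ $\alpha$-Hölder. Let $q=q_0+\varepsilon\Xi$, where $q_0$ is Lipschitz and the components of $\Xi$ are independent fractional Brownian sheets with Hurst indices $\kappa_1$ in $x$ and $\kappa_2$ in $y$. Almost surely there is exactly one optimal trajectory, and the trajectories of every minimizing sequence converge to it in $L^2$.*

*(b) Let the system, $R$, $\alpha$ and $\beta$ be as in Theorem 2, with $q=0$. Let $\delta=\delta_0+\varepsilon\Xi^1$ and $\gamma=\gamma_0+\varepsilon\Xi^2$, where $\delta_0,\gamma_0$ are Lipschitz. Let the components of $\Xi^1$ and $\Xi^2$ be independent fractional Brownian motions with indices $\kappa_2$ and $\kappa_1$, respectively. Almost surely on the event $\|\delta\|_\infty,\|\gamma\|_\infty<R$, there is exactly one optimal control, and every minimizing sequence converges to it in $L^2$. For $\alpha=\beta=1$ the restriction to this event is unnecessary.*

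**Proof.** Let $\theta$ denote the random datum, $q$ or $(\delta,\gamma)$. It is almost surely rough by Proposition 2(a), so Theorem 1 or Theorem 2 applies.

By (10), $V(\theta)$ is locally Lipschitz in the supremum norm. Choose a sequence $(h_j)$ in the Cameron–Martin space of the noise that is dense in $L^2$. This is possible because the covariance operator is injective. Each function $t\mapsto V(\theta+th_j)$ is differentiable for a.e. $t$. Translation by $th_j$ preserves the null sets of the law of $\theta$, by the Cameron–Martin theorem [2]. Fubini's theorem therefore shows that, almost surely, all these functions are differentiable at $t=0$.

Fix such a $\theta$ and a minimizing sequence. Let $p$ be an $L^2$ limit point of $(z_k)$ in case (a), or of $(p_k^1,p_k^2)$ in case (b). From (1) in the first case, and from (14) and (10) in the second,

$$V(\theta+th_j)\le V(\theta)+t\langle p,h_j\rangle+O(t^2)\qquad(t\to0).$$

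So $\langle p,h_j\rangle$ is the derivative at $t=0$. Hence $p$ is the same for all limit points of all minimizing sequences, including constant optimal ones. Relative compactness now gives (a). In case (b), apply (15) and (16) to a minimizing sequence and an optimal control. For $\alpha=\beta=1$, let $R$ run through the integers. ∎

## 4. Theoretical examples

In this section $P=[0,1]^2$, $n_1=n_2=m=1$ and $0<\beta<1$. Both examples reduce to the functional

$$\Phi_d(s)=\int_0^1\big(s\,I^\beta s+d\,s\big)\,dy.$$

**Lemma 3.** *Let $\beta<\beta'\le1$. If $\|d\|_\infty$ and the $\beta'$-Hölder seminorm of $d$ on $[\frac18,\frac78]$ are small enough, then $\Phi_d$ has no minimizer among measurable functions $s:[0,1]\to\{-1,1\}$.*

**Proof.** Otherwise there are $d_k$, tending to $0$ in both senses, with minimizers $s_k$. The operator $I^\beta$ is compact on $L^2$, and functions with values $\pm1$ are weakly dense in $\{|s|\le1\}$. So $s_k$ minimizes $\Phi_{d_k}$ on this convex set.

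Extend $s$ by zero and let $\mathcal Ks=\Gamma(\beta)^{-1}|\cdot|^{\beta-1}*s$ on $\mathbb R$. The Fourier multiplier of $\mathcal K$ is $c_\beta|\xi|^{-\beta}$, where $c_\beta=2\cos(\pi\beta/2)>0$. Thus $\int sI^\beta s=\frac12\int s\mathcal Ks>0$ for $s\neq0$. Since $\Phi_{d_k}(s_k)\le\Phi_{d_k}(0)=0$, we get $s_k\to0$ weakly. The functions $\mathcal Ks_k$ are equicontinuous and decay uniformly at infinity, so they tend to $0$ uniformly.

Let $\tilde d_k$ be $d_k$ times a fixed smooth cutoff, supported in $(\frac18,\frac78)$ and equal to $1$ on $[\frac14,\frac34]$. Put $S_k=\mathcal Ks_k+\tilde d_k$ and $\eta_k=\sup|S_k|$, so that $\eta_k\to0$. Minimality gives

$$s_kS_k\le0\quad\text{a.e. on }[\tfrac14,\tfrac34].$$

Let $\mathcal L$ be the fractional Laplacian with multiplier $|\xi|^\beta$. Up to a positive constant, it is $\int(v(y)-v(t))|y-t|^{-1-\beta}dt$. In the sense of distributions,

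$$\mathcal LS_k=c_\beta s_k+\mathcal L\tilde d_k. \tag{18}$$

Because $\beta'>\beta$, the functions $\mathcal L\tilde d_k$ are continuous and tend to $0$ uniformly.

Fix $\phi\in C_c^\infty(\frac14,\frac34)$ with $0\le\phi\le1$ and $\phi=1$ on $[\frac13,\frac23]$. Suppose that $S_k+\eta_k\phi$ exceeds $\eta_k$ somewhere. It then has a global maximum at a point $y_0$ with $\phi(y_0)>0$ and $S_k(y_0)>0$. Near $y_0$ we have $s_k=-1$ a.e., so $S_k$ is $\beta'$-Hölder there and (18) holds pointwise. Hence

$$0\le\mathcal L(S_k+\eta_k\phi)(y_0)=-c_\beta+o(1),$$

which is false for large $k$. The same argument applies to $-S_k$. Thus $S_k=0$ on $[\frac13,\frac23]$ for large $k$. It follows that $\mathcal LS_k=O(\eta_k)$ on $[\frac25,\frac35]$. This contradicts (18), since $|s_k|=1$. ∎

**Example 1 (the threshold is sharp).** Let $\alpha\in(0,1]$, $M=[-1,1]$, $A\ge4\Gamma(\alpha)$, and

$$f^1=f^2=u,\qquad f^0=u^2-Auz^1+\tfrac14uz^2.$$

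The system is regular and satisfies $(C)$. Fix $\beta'\in(\beta,1]$. We show that *there is no optimal solution whenever $\delta,\gamma,q$ are small in the supremum norm and $\delta,q$ have small $\beta'$-Hölder seminorms in $y$, uniformly in $x$.*

Solving (5), we find

$$J(u)=\mathrm{const}+\int_0^1\mathcal Q(u(\cdot,y))\,dy+\int_P\big(\tfrac14uI_y^\beta u+d\,u\big),$$

where

$$\mathcal Q(v)=\int_0^1(v^2-AvI^\alpha v)\,dx,\qquad d=-A\delta+\tfrac14\gamma+I_{x-}^\alpha q^1+I_{y-}^\beta q^2.$$

Let $|v|\le1$ and $\bar v=\int_0^1v$. With $\operatorname{sign}0=1$,

$$\mathcal Q(v)-\mathcal Q(1)\ge-\int_0^1(1-v^2)+2\iint|x-s|^{\alpha-1}\big(1-v(x)v(s)\big)\,dx\,ds\ge1-\bar v^2\ge\|v-\operatorname{sign}\bar v\|_1.$$

Also $\mathcal Q(-1)=\mathcal Q(1)$. The last integral in $J$ is Lipschitz in $u\in L^1(P)$ with constant $\frac1{2\Gamma(\beta+1)}+\|d\|_\infty$, which is less than $1$ for small data. Replacing each row of $u$ by the sign of its mean thus strictly lowers $J$, unless it leaves $u$ unchanged a.e.

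So an optimal control has the form $u=s(y)\in\{-1,1\}$. For such controls $J=\mathrm{const}+\frac14\Phi_{4\bar d}(s)$, where $\bar d(y)=\int_0^1d(x,y)\,dx$. The function $4\bar d$ satisfies the hypothesis of Lemma 3, because $I^\beta_{y-}$ preserves $\beta'$-Hölder continuity away from $y=1$. This proves the claim.

Now take $\delta=\gamma=0$ and $q=\varepsilon\Xi$, where $\Xi$ is the sheet of Theorem 4(a) but with $\kappa_2>\beta$. Almost surely, $\Xi$ is $\beta'$-Hölder in $y$ for $\beta'<\kappa_2$. Hence the probability that an optimal solution exists tends to $0$ as $\varepsilon\to0$. For $\kappa_1\le\alpha$ and $\kappa_2\le\beta$, that probability equals $1$ for every $\varepsilon>0$. Nonexistence follows in the same way for $q=0$ and $(\delta,\gamma)=\varepsilon(\Xi^1,\Xi^2)$ with $\kappa_2>\beta$. Exchanging $x$ and $y$ treats $\kappa_1>\alpha$.

**Example 2 (memory can defeat rough boundary data).** For any $\alpha,\beta\in(0,1)$ we construct a smooth regular system satisfying $(C)$ such that, with $q=0$, *there is no optimal solution for any sufficiently small bounded $\delta,\gamma$.* So $\alpha_0$ in Theorem 2 cannot be chosen independently of the system.

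Take a smooth $B\ge0$, $B\not\equiv0$, supported in $[0,\frac14]$. Take a smooth $c$ supported in $[\frac12,1]$, with $\int c=0$, that changes sign once, from plus to minus. Since $\alpha<1$, the kernel $K_\alpha$ is strictly decreasing on $(0,\infty)$, so $I_-^\alpha c>0$ on $[0,\frac14]$. Put $v_0=B\,I_-^\alpha c\ge0$, and scale $c$ so that $I^\alpha(Bv_0)\ge3$ on $[\frac13,1]$. Let $M=[-\max v_0,\max v_0]$.

Choose smooth functions as follows:

* $\chi\ge0$ vanishes on $[0,\frac13]$ and equals $1$ on $[\frac12,1]$;
* $\Psi\ge0$ equals $1$ on $[-\frac32,\frac32]$ and vanishes outside $(-2,2)$;
* $S$ equals the sign function outside $(-1,1)$.

For a large constant $N$, define

$$f^1=B(x)u,\qquad f^2=c(x)S(z^1),$$

$$f^0=u^2-2c(x)z^1S(z^1)+N\chi(x)\Psi(z^1)+c(x)S(z^1)z^2.$$

Let $|\delta|,|\gamma|\le1$. Call a row *good* if $|z^1|>1$ on $[\frac12,1]$. Then $z^1$ has a constant sign $s$ on that interval. Because $\int c=0$, the first three terms of $f^0$ integrate over a good row to

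$$\|u-sv_0\|_2^2-\|v_0\|_2^2+N\int_0^1\chi\Psi(z^1)\,dx.$$

The control $sv_0$ produces a good row of sign $s$ and makes the last integral vanish. It is therefore the unique minimizer among good rows of that sign. On any other row, (9) shows that the first three terms integrate to at least $Nc_0-C$, with $c_0>0$. Changing $u$ on a set of rows of measure $\mu$ changes the integral of the fourth term by at most $C\mu$. These constants do not depend on $N$.

For large $N$, almost all rows of an optimal control are thus good. Replacing a good row by $sv_0$ does not change $c(x)S(z^1)$. So an optimal control has the form $u=s(y)v_0(x)$ with $s(y)=\pm1$. For such controls,

$$J=\mathrm{const}+\|c\|_2^2\,\Phi_d(s),\qquad d\equiv\|c\|_2^{-2}\int_0^1c\gamma\,dx.$$

Lemma 3 excludes a minimizer when $\|\gamma\|_\infty$ is small.

## 5. Conclusions

Under Filippov's condition, the nonlinear Roesser problem with Hölder data is solvable when the linear part of the cost is rougher, in the sense of Definition 1, than the orders of the system. On the fractional Brownian scale, the orders are the exact thresholds. For the classical model, Theorem 3 describes all boundary data that guarantee solvability of every regular problem. For Caputo derivatives, rough boundary data suffice at orders near $1$, and Example 2 shows that they do not suffice in general.

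For the cost coefficient we proved a sufficient condition and its sharpness on the Hurst scale, not a full converse. We did not treat state constraints or more than two independent variables.

## Appendix

The first result is a version of the two-variable Gronwall lemma of [13], with the uniformity in the orders that Theorem 2 needs.

**Lemma 4.** *Let $0<\alpha_*\le\alpha,\beta\le1$, $N>0$ and $1\le r\le\infty$. If $g,h\in L^r(P)$ are nonnegative and*
$$g\le h+N(I_x^\alpha+I_y^\beta)g,$$
*then $\|g\|_r\le C\|h\|_r$, with $C$ depending only on $N,\alpha_*,P$. The same holds for right-sided integrals. Under $(A_{\alpha,\beta})$, system (5) has a unique bounded solution. Under $(B)$ in addition, so does the adjoint system.*

**Proof.** Use the norm $\|e^{-\rho(x+y)}g\|_r$ with $\rho\ge1$. Since $\int_0^\infty e^{-\rho t}K_\alpha(t)\,dt=\rho^{-\alpha}$, Young's inequality bounds the norms of $I_x^\alpha$ and $I_y^\beta$ by $\rho^{-\alpha_*}$. Choose $\rho$ with $4N\rho^{-\alpha_*}\le1$, and absorb the last term. For right-sided integrals use the weight $e^{\rho(x+y)}$. For large $\rho$, the same weights make (5) and the adjoint system contractions on the space of bounded Borel functions. ∎

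The second result supplies rough functions. Part (b) is a category argument of the kind used by Banach and Jarník for nowhere differentiable functions.

**Proposition 2.** *(a) Let $\theta$ be a continuous centred Gaussian process in $E$ with covariance*
$$\tfrac12\big(y^{2\kappa}+t^{2\kappa}-|y-t|^{2\kappa}\big)\Sigma,$$
*where $\Sigma$ is injective, $0<\kappa<1$ and $\kappa\le\beta$. Then $\theta$ is almost surely $\beta$-rough.*

*(b) If a separable Banach space $X$ is continuously and densely embedded in $E$, then the $\beta$-rough functions form a residual subset of $C([0,b];X)$.*

Part (a) covers fractional Brownian motion in $\mathbb R^{n_i}$. It also covers the sheet viewed as an $L^2$-valued process in one variable. Part (b) is used with $X=E=\mathbb R^{n_i}$, and with $X$ a space of continuous functions and $E=L^2$.

**Proof.** (a) Fix $y<b$. For large $s$, the process

$$Z(s)=e^{\kappa s}\big(\theta(y+e^{-s})-\theta(y)\big)$$

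is stationary and Gaussian. Its covariance at lag $s\geq0$ is

$$\tfrac12e^{\kappa s}\big(1+e^{-2\kappa s}-(1-e^{-s})^{2\kappa}\big)\Sigma,$$

which tends to $0$. So $Z$ is mixing. The law of $Z(s)$ has full support because $\Sigma$ is injective. Apply the ergodic theorem to a countable base of $E$. Almost surely, $Z$ spends a positive asymptotic fraction of time in every nonempty open set $O$.

A set of density zero at $0$ has logarithmic density zero. Hence the set of $h>0$ with $h^{-\kappa}(\theta(y+h)-\theta(y))\in O$ has positive upper density at $0$. Take $O=\{e:|\langle\ell,e\rangle|>\frac12|e|+N\}$. Since $h^\kappa\ge h^\beta$ for $h\le1$, we obtain (7) at $y$ on a set of positive upper density, for all $\ell$ and $N$. Fubini's theorem and Proposition 1(a) complete the argument.

(b) Let $\ell$ range over a countable subset of $X$ that is dense in the unit sphere of $E$, and let $j>1/b$ be an integer. Let $\mathcal G_{\ell,j}$ consist of those $\theta$ for which every $y\in[0,b-1/j]$ admits $s\in(0,1/j)$ such that

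$$|\langle\ell,\theta(y+h)-\theta(y)\rangle|>\tfrac34|\theta(y+h)-\theta(y)|+jh^\beta$$

on a set of $h\in(0,s)$ of measure greater than $s/2$. For fixed $s$, this measure is lower semicontinuous in $(\theta,y)$. By compactness, $\mathcal G_{\ell,j}$ is open.

It is also dense. Indeed, let $\theta_0$ be Lipschitz and $\varepsilon>0$. There is an absolute $c>0$ such that, for every $y$, $|\sin\omega(y+h)-\sin\omega y|\ge c$ on more than half of a period in $h$. Taking $s=2\pi/\omega$, we see that $\theta_0(y)+\varepsilon\ell\sin\omega y$ belongs to $\mathcal G_{\ell,j}$ for large $\omega$.

Every unit vector lies within $\frac14$ of some $\ell$. So each function in $\bigcap_{\ell,j}\mathcal G_{\ell,j}$ satisfies the hypothesis of Proposition 1(a). ∎
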